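\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\GLERP}{GLERP}
\DeclareMathOperator{\GIDER}{GIDER}
\DeclareMathOperator{\spanop}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Geodesic Neville Interpolation on the Grassmann Manifold:\\
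Convergence for All Continuous Curves at Chebyshev Nodes\\
and Interior Convergence at Equispaced Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolant $\GIDER_n$ is obtained from Neville's algorithm by using shortest geodesics of the Grassmann manifold $\Gr(r,m)$ in place of straight lines. Its existing error analysis fixes $n$ and shrinks the stencil until the whole recursion stays in one normal neighborhood. We drop this assumption and let $n\to\infty$ on the fixed interval $[-1,1]$. At Chebyshev--Lobatto nodes, $\GIDER_n$ converges uniformly for every continuous curve. By Faber's theorem, polynomial interpolation has this property for no choice of nodes. If consecutive data differ by at most $\eps\le1$ in the largest principal angle, the worst-case distance from the interpolant to the adjacent data has exact order $\eps\log(2+\min\{n,\log(1/\eps)\})$, with constants independent of $r$ and $m$. At equispaced nodes, $\GIDER_n$ converges uniformly on each interval $[-\tau,\tau]$, $\tau<1$, for every continuous curve. The error there is $\mathcal{O}(n^{-s\beta})$ for $C^s$ curves and every $\beta<1-\log_2(1+\tau)$, and $\mathcal{O}(\exp(-cn^{3/4}))$ for analytic curves. In contrast, tangent-space and projection-matrix interpolation at equispaced nodes diverge in the interior for explicit analytic curves. The proofs rest on a comparison theorem for arbitrary nodes and data, through which the finite diameter of the manifold truncates the Lebesgue function.
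\end{abstract}

\section{Introduction}

Curves of subspaces occur in parametric model reduction, where a reduced basis is computed at a few parameter values and is needed at all the others. One standard way to interpolate such data is to move them to a single tangent space of $\Gr(r,m)$ and use a polynomial there \cite{AmsallemFarhat}. Other coordinate charts can serve the same purpose \cite{Niu}. A second way is to interpolate the orthogonal projectors and extract the leading eigenvectors. A third way, due to Mosquera, El Hamidi, Hamdouni, and Falaize \cite{Mosquera}, runs Neville's algorithm with geodesics in place of lines. Following Leung \cite{Leung}, we call the three methods $\mathrm{TSI}_n$, $\mathrm{PROJ}_n$, and $\GIDER_n$, and we call the two-point geodesic step $\GLERP$.

The available theory of the third method is local. In \cite{Leung}, and in \cite{LeungSphere} for a related recursion on the sphere, the degree $n$ is fixed, the spacing $h$ tends to zero, and all intermediate points are assumed to lie in a common normal neighborhood. The sufficient condition for admissibility in \cite{Leung} requires $h$ to be superexponentially small in $n$. In the local regime all three methods have order $n+1$, and the experiments of \cite{Leung} show almost no difference between $\GIDER_n$ and $\mathrm{TSI}_n$. Two basic questions remain. Does $\GIDER_n$ converge when more and more samples of a fixed curve are used? Is anything gained by not working in one tangent space?

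The Euclidean theory suggests a negative answer to the first question. Runge \cite{Runge} showed that polynomial interpolation at equispaced nodes can diverge on interior subintervals even for analytic functions. Faber \cite{Faber} showed that for every array of nodes there is a continuous function whose interpolation polynomials are unbounded. We prove that neither obstruction applies to the geodesic recursion on $\Gr(r,m)$.

Our first result concerns the Chebyshev--Lobatto nodes $t_l=-\cos(l\pi/n)$. Measure distances by the largest principal angle. If consecutive data are at most $\eps\le1$ apart, then on each cell the interpolant stays within
\[
   C\,\eps\,\log\bigl(2+\min\{n,\log(1/\eps)\}\bigr)
\]
of the adjacent data. The constant is absolute, and the bound is sharp up to a constant factor for all $n$ and $\eps$ (Theorem~\ref{thm:cheb}). Thus the factor $\log n$ of the linear theory stops growing at $\log\log(1/\eps)$. It follows that $\GIDER_n$ converges uniformly for \emph{every} continuous curve, and that its worst-case error on $1$-Lipschitz curves has order $(\log\log n)/n$.

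Our second result concerns equispaced nodes (Theorem~\ref{thm:equi}). Here $\GIDER_n$ converges at every interior point at which the curve is continuous, whatever the curve does elsewhere. For continuous curves the convergence is uniform on $[-\tau,\tau]$ for each $\tau<1$. On that interval the error is $\mathcal{O}(n^{-s\beta})$ for $C^s$ curves, for any $\beta<1-\log_2(1+\tau)$, and $\mathcal{O}(\exp(-cn^{3/4}))$ for analytic curves, however narrow the region of analyticity. Both $\mathrm{TSI}_n$ and $\mathrm{PROJ}_n$ diverge on $[0.8,0.9]$ for suitable analytic curves, which answers the second question.

The mechanism is as follows. A Neville step is an average if its nodes surround the target, and an extrapolation otherwise. The extrapolations amplify small differences in the data, and the averages then damp them. In a vector space the amplification can win. On a compact manifold it stops at the diameter, while the damping continues. The difficulty is that the distance to a point is not convex on $\Gr(r,m)$, so geodesic averages of distant points need not damp anything. We overcome this with a concave barrier built from the Lagrange basis (Theorem~\ref{thm:comparison}).

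Three ideas are taken from earlier work. Bounding the distance between neighboring geodesic averages by the triangle inequality, for all data, is the method used by Dyn and Sharon for subdivision schemes \cite{DynSharon1,DynSharon2}. The quadratic comparison between geodesic and affine averages is the proximity idea of Wallner and Dyn \cite{WallnerDyn}. The use of the interpolation conditions to remove low-order terms from an expansion, in Lemma~\ref{lem:analytic}, follows \cite{LeungSphere}.

Convergence for all continuous curves is easy to obtain with local methods such as piecewise $\GLERP$. The point here is that it holds for the unmodified recursion of degree $n$. Our results assume exact arithmetic. They do not assert that the interpolant is continuous in $t$, since a shortest geodesic can jump at the cut locus.

Section~\ref{sec:background} fixes the geometry and the notation. Section~\ref{sec:comparison} proves the comparison theorem. Sections~\ref{sec:cheb} and \ref{sec:equi} apply it to Chebyshev and equispaced nodes. Section~\ref{sec:others} treats the two competing methods, and Section~\ref{sec:conclusion} lists what remains open.

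\section{Background}\label{sec:background}

Throughout, $1\le r<m$. The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections~\ref{sec:background}--\ref{sec:cheb} they are absolute.

\subsection{Principal Angles and GLERP}

Let $\cA,\cB\in\Gr(r,m)$ have principal angles $\theta_1,\dots,\theta_r\in[0,\pi/2]$. We use the distance
\[
   d(\cA,\cB)=\max_i\theta_i .
\]
It is a metric, being the angular Hausdorff distance between the unit spheres of the two subspaces. The Riemannian distance satisfies $d\le d_{\Gr}\le\sqrt r\,d$. If $P(\cA)$ is the orthogonal projector onto $\cA$ and $\norm{\cdot}$ is the spectral norm, then
\begin{equation}\label{eq:G1}
   d(\cA,\cB)\le\pi/2,\qquad \norm{P(\cA)-P(\cB)}=\sin d(\cA,\cB).
\end{equation}

The singular value decomposition gives orthonormal bases $\{y_i\}$ of $\cA$ and $\{y_i\cos\theta_i+v_i\sin\theta_i\}$ of $\cB$, where the vectors $v_i$ with $\theta_i>0$ are orthonormal and orthogonal to $\cA$. Set
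\[
   \GLERP(\cA,\cB;\lambda)=\spanop\{y_i\cos(\lambda\theta_i)+v_i\sin(\lambda\theta_i):1\le i\le r\},\qquad\lambda\in\bR .
\]
If $d(\cA,\cB)<\pi/2$, this equals $\Exp_{\cA}(\lambda\Log_{\cA}\cB)$, the formula used in \cite{Leung,Mosquera}. If $d(\cA,\cB)=\pi/2$, it depends on the choice of bases. \emph{All our results hold for every such choice.}

Write $G(\lambda)=\GLERP(\cA,\cB;\lambda)$. The basis vectors rotate in mutually orthogonal planes at speeds $\theta_i$. Hence
\begin{equation}\label{eq:G2}
   d\bigl(G(\lambda),G(\lambda')\bigr)\le|\lambda-\lambda'|\,d(\cA,\cB),\qquad\lambda,\lambda'\in\bR .
\end{equation}
For the same reason, the second derivative of $P(G(\lambda))$ has norm $2d(\cA,\cB)^2$. The error formula for linear interpolation gives
\begin{equation}\label{eq:G3}
   \norm{P(G(\lambda))-(1-\lambda)P(\cA)-\lambda P(\cB)}\le\lambda(1-\lambda)\,d(\cA,\cB)^2,\qquad0\le\lambda\le1 .
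\end{equation}

\subsection{The Recursive Tableau}

Let $t_0<\dots<t_n$ be nodes with data $\cY_0,\dots,\cY_n\in\Gr(r,m)$. For a target $t$, define $\cI_{ii}=\cY_i$ and
\[
   \cI_{ij}=\GLERP(\cI_{i,j-1},\cI_{i+1,j};\lambda_{ij}),\qquad
   \lambda_{ij}=\frac{t-t_i}{t_j-t_i},\qquad0\le i<j\le n .
\]
Then $\GIDER_n(t)=\cI_{0n}$. When $\cY_l=\gamma(t_l)$ we write $\GIDER_n\gamma(t)$. The interpolation property $\GIDER_n(t_l)=\cY_l$ follows by induction from $G(0)=\cA$, $G(1)=\cB$, and $\GLERP(\cA,\cA;\lambda)=\cA$. In the proofs we therefore assume that
\[
   t_p<t<t_{p+1}.
\]

We call an index interval $[i,j]\subset[0,n]$ a \emph{window} of \emph{level} $j-i$. Its \emph{parents} are $[i,j-1]$ and $[i+1,j]$, and its \emph{gap} is
\[
   \delta_{ij}=d(\cI_{i,j-1},\cI_{i+1,j}).
\]
A window is \emph{bracketing} if $i\le p<j$, that is, if $0<\lambda_{ij}<1$. The reflection $t\mapsto-t$ exchanges left and right, so statements about the two sides need only be proved on the right.

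\subsection{Data on a Closed Geodesic}\label{sec:circle}

All our examples lie on the closed geodesic
\[
   \cC(\varphi)=\spanop\{e_1\cos\varphi+e_{r+1}\sin\varphi,\;e_2,\dots,e_r\}.
\]
Here $d(\cC(\varphi),\cC(\varphi'))=\operatorname{dist}(\varphi'-\varphi,\pi\mathbb Z)$, and $\GLERP(\cC(\varphi),\cC(\varphi');\lambda)=\cC(\varphi+\lambda\xi)$, where $|\xi|\le\pi/2$ and $\xi\equiv\varphi'-\varphi\pmod\pi$. Let $z_{ij}$ be the ordinary Neville tableau of real data $\varphi_l$, and let $\cY_l=\cC(\varphi_l)$. Then $\cI_{ij}=\cC(z_{ij})$, provided that $|z_{i'+1,j'}-z_{i',j'-1}|<\pi/2$ for all $i\le i'<j'\le j$.

\section{A Global Comparison Theorem}\label{sec:comparison}

In this section the nodes and the data are arbitrary. Let $\ell_l^{ij}$ be the value at $t$ of the Lagrange basis polynomial of the node $t_l$ for the nodes $t_i,\dots,t_j$, and write $\ell_l=\ell_l^{0n}$. For $i<j$, define the \emph{amplification factor}
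\begin{equation}\label{eq:a}
   a_l(i,j)=\frac{(t_j-t_i)\prod_{i<\nu<j}|t-t_\nu|}{\prod_{i\le\nu\le j,\ \nu\ne l}|t_l-t_\nu|}.
\end{equation}
Both quantities are set to zero if $l\notin[i,j]$. Given weights $c_l\ge0$, put
\[
   R_{ij}=\sum_{l>p}c_l|\ell_l^{ij}|,\qquad L_{ij}=\sum_{l\le p}c_l|\ell_l^{ij}|.
\]

\begin{lemma}[Two scalar tableaux]\label{lem:RL}
For every bracketing window $[i,j]$,
\begin{align*}
   R_{ij}&=(1-\lambda_{ij})R_{i,j-1}+\lambda_{ij}R_{i+1,j},&
   R_{i+1,j}-R_{i,j-1}&=\sum_{l>p}c_la_l(i,j),\\
   L_{ij}&=(1-\lambda_{ij})L_{i,j-1}+\lambda_{ij}L_{i+1,j},&
   L_{i,j-1}-L_{i+1,j}&=\sum_{l\le p}c_la_l(i,j).
\end{align*}
\end{lemma}

\begin{proof}
Let $l>p$. The factor $(t-t_\nu)/(t_l-t_\nu)$ is negative exactly when $p<\nu<l$. On $[i,j]$ and on both parents, the Lagrange value of $t_l$ is therefore zero or has sign $(-1)^{l-p-1}$. The first identity follows from Neville's formula.

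For $l\le j$, the polynomial $\ell_l^{i+1,j}-\ell_l^{i,j-1}$ has degree at most $j-i-1$ and vanishes at $t_{i+1},\dots,t_{j-1}$. Comparing leading coefficients gives
\[
   \ell_l^{i+1,j}-\ell_l^{i,j-1}=\frac{(t_j-t_i)\prod_{i<\nu<j}(t-t_\nu)}{\prod_{i\le\nu\le j,\ \nu\ne l}(t_l-t_\nu)}=(-1)^{l-p-1}a_l(i,j).
\]
This proves the second identity. The identities for $L$ follow by reflection.
\end{proof}

\begin{lemma}[Propagation of gaps]\label{lem:gaps}
For every window of level at least two,
\begin{equation}\label{eq:gaps}
   \delta_{ij}\le|1-\lambda_{i,j-1}|\,\delta_{i,j-1}+|\lambda_{i+1,j}|\,\delta_{i+1,j},
\end{equation}
and each $a_l$ satisfies the same relation with equality. If $d(\cY_l,\cY_{l+1})\le\eps$ for all $l$, then for $i\le p<j$,
\begin{equation}\label{eq:sources}
   \delta_{pj}\le\eps\sum_{l=p+1}^{j}a_l(p,j),\qquad
   \delta_{i,p+1}\le\eps\sum_{l=i}^{p}a_l(i,p+1).
\end{equation}
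\end{lemma}

\begin{proof}
The point $\cI_{i+1,j-1}$ is an argument of the steps that produce $\cI_{i,j-1}$ and $\cI_{i+1,j}$. The triangle inequality through this point and \eqref{eq:G2} give \eqref{eq:gaps}. For $l\in[i,j]$, formula \eqref{eq:a} gives
\[
   |1-\lambda_{i,j-1}|\,a_l(i,j-1)=\frac{t_j-t_l}{t_j-t_i}\,a_l(i,j),\qquad
   |\lambda_{i+1,j}|\,a_l(i+1,j)=\frac{t_l-t_i}{t_j-t_i}\,a_l(i,j),
\]
and these add up to $a_l(i,j)$.

Now consider the inequality $\delta_{ij}\le\eps\sum_{l>p}a_l(i,j)$ for $p\le i<j$. It holds at level one, because $a_{i+1}(i,i+1)=1$. It then holds at every level by induction. Taking $i=p$ gives the first part of \eqref{eq:sources}, and the second follows by reflection.
\end{proof}

The next theorem assumes nothing about the extrapolation steps. They enter only through the gaps $\delta_{pj}$ and $\delta_{i,p+1}$ at the border of the bracketing region. These gaps never exceed $\pi/2$, so the weights $c_l$ can be much smaller than a linear analysis would require.

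\begin{thm}[Comparison theorem]\label{thm:comparison}
Let $q\in\Gr(r,m)$, $\eta\ge0$, $1\le k_0\le n$, and $c_0,\dots,c_n\ge0$. Assume the following.
\begin{enumerate}[(a)]
\item For every bracketing window $[i,j]$ of level $k_0$, the points $\cI_{i,j-1}$ and $\cI_{i+1,j}$ lie within $\eta$ of $q$, and $\delta_{ij}\le\sum_lc_la_l(i,j)$.
\item For all windows $[p,j]$ and $[i,p+1]$ of level greater than $k_0$,
\[
   \delta_{pj}\le\sum_{l>p}c_la_l(p,j),\qquad
   \delta_{i,p+1}\le\sum_{l\le p}c_la_l(i,p+1).
\]
\end{enumerate}
Then
\[
   d\bigl(\GIDER_n(t),q\bigr)\le\pi\eta+48\sum_{l=0}^nc_l|\ell_l|.
\]
\end{thm}

\begin{proof}
\emph{Step 1: the gaps.} Write $\Delta^R_{ij}=R_{i+1,j}-R_{i,j-1}$ and $\Delta^L_{ij}=L_{i,j-1}-L_{i+1,j}$. For every bracketing window of level at least $k_0$,
\begin{equation}\label{eq:step1}
   \delta_{ij}\le\sum_lc_la_l(i,j)=\Delta^R_{ij}+\Delta^L_{ij}.
\end{equation}
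Indeed, this is assumed if the level is $k_0$, or $i=p$, or $j=p+1$. In all other cases both parents are bracketing, and Lemma~\ref{lem:gaps} gives the induction step.

\emph{Step 2: the border.} Suppose that $p+k_0<n$. By (a) and \eqref{eq:G2}, the point $\cI_{p,p+k_0}$ lies within $\eta$ of the entry of one of its parents, hence within $2\eta$ of $q$. Let $j>p+k_0$, and suppose that $d(\cI_{p,j-1},q)\le2\eta+R_{p,j-1}$. By (b) and Lemma~\ref{lem:RL},
\begin{align*}
   d(\cI_{pj},q)&\le2\eta+R_{p,j-1}+\lambda_{pj}\Delta^R_{pj}=2\eta+R_{pj},\\
   d(\cI_{p+1,j},q)&\le2\eta+R_{p,j-1}+\Delta^R_{pj}=2\eta+R_{p+1,j}.
\end{align*}
By induction, both bounds hold for all $j>p+k_0$. By reflection, $d(\cI_{ip},q)\le2\eta+L_{ip}$ for all $i<p+1-k_0$.

\emph{Step 3: a concave barrier.} Let $\chi(x)=x/(1+x)$. For $x',x''\ge0$ and $0\le\lambda\le1$, put $x=(1-\lambda)x'+\lambda x''$ and $\Delta=|x''-x'|$. Direct calculation gives
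\[
   \chi(x)-(1-\lambda)\chi(x')-\lambda\chi(x'')=\frac{\lambda(1-\lambda)\Delta^2}{(1+x)(1+x')(1+x'')}.
\]
If $x\le1$, the denominator is at most $4(2+\Delta)$. The function $\Delta^2/(2+\Delta)$ is increasing, and $4(2+\pi/2)<15$. Therefore
\begin{equation}\label{eq:jensen}
   \chi(x)-(1-\lambda)\chi(x')-\lambda\chi(x'')\ge\tfrac1{15}\lambda(1-\lambda)\min\{\Delta,\pi/2\}^2\qquad\text{if }x\le1 .
\end{equation}

Let $E_{ij}=\norm{P(\cI_{ij})-P(q)}$, so that $E_{ij}\le\min\{1,d(\cI_{ij},q)\}$. We claim that
\begin{equation}\label{eq:barrier}
   E_{ij}\le B_{ij}:=2\eta+30\,\chi(R_{ij})+30\,\chi(L_{ij})
\end{equation}
for all bracketing windows of level at least $k_0$ and for their parents. For parents of level $k_0-1$, this follows from (a). For non-bracketing parents of higher level, it follows from Step~2 and $\min\{1,x\}\le2\chi(x)$.

It remains to treat a bracketing window whose parents satisfy \eqref{eq:barrier}. If $R_{ij}>1$ or $L_{ij}>1$, then $B_{ij}>1\ge E_{ij}$. Otherwise, write $\lambda=\lambda_{ij}$. From \eqref{eq:step1} and $\delta_{ij}\le\pi/2$ we obtain
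\[
   \delta_{ij}^2\le2\min\{\Delta^R_{ij},\pi/2\}^2+2\min\{\Delta^L_{ij},\pi/2\}^2 .
\]
Using first \eqref{eq:G3}, and then \eqref{eq:jensen} for both $R$ and $L$, we find
\[
   E_{ij}\le(1-\lambda)B_{i,j-1}+\lambda B_{i+1,j}+\lambda(1-\lambda)\delta_{ij}^2\le B_{ij}.
\]
This proves \eqref{eq:barrier}. Finally, \eqref{eq:G1} gives $d(\cI_{0n},q)\le\frac\pi2E_{0n}\le\pi\eta+15\pi(R_{0n}+L_{0n})$.
\end{proof}

\begin{cor}[Lebesgue inequality]\label{cor:lebesgue}
For arbitrary nodes, if $d(\cY_l,\cY_{l+1})\le\eps$ for all $l$, then
\[
   d\bigl(\GIDER_n(t),\cY_p\bigr)\le52\,\eps\sum_{l=0}^n|\ell_l|.
\]
\end{cor}

\begin{proof}
Take $k_0=1$, $q=\cY_p$, $\eta=\eps$, and all weights equal to $\eps$. Condition (a) is immediate, condition (b) is \eqref{eq:sources}, and $\sum_l|\ell_l|\ge1$.
\end{proof}

\section{Accuracy at Chebyshev Nodes}\label{sec:cheb}

In this section $t_l=-\cos(l\pi/n)$. We write $t=-\cos(u\pi/n)$, where $u=p+\alpha$ and $0<\alpha<1$, and we put $v=\min\{u,n-u\}$. We need two facts about these nodes. The Lebesgue function is small near the endpoints. Away from the endpoints, a single node near $t$ has a large amplification factor in all long windows.

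\begin{lemma}[Lagrange basis]\label{lem:chebbasis}
We have $|\ell_l|\le\sin(\pi\alpha)/|u-l|$ and $\sum_l|\ell_l|\le C\log(2+v)$.
\end{lemma}

\begin{proof}
Put $\psi=u\pi/n$ and $\psi_l=l\pi/n$. The nodal polynomial is a multiple of $\sin\psi\sin n\psi$. Hence
\begin{equation}\label{eq:chebbasis}
   |\ell_l|=\frac{\sin\psi\,\sin(\pi\alpha)}{n|t-t_l|},\qquad0<l<n,
\end{equation}
with an extra factor $1/2$ for $l=0,n$. Moreover,
\begin{equation}\label{eq:chebdist}
   |t-t_l|=2\sin\frac{\psi+\psi_l}2\,\sin\frac{|\psi-\psi_l|}2\ge\frac{2|u-l|}n\sin\frac{\psi+\psi_l}2 .
\end{equation}
The first bound follows from $\sin\psi\le\sin\psi+\sin\psi_l\le2\sin\frac{\psi+\psi_l}2$.

For the second, assume by symmetry that $u\le n/2$. The indices $l\le2u+2$ contribute at most $C\log(2+u)$. For the other indices, $(\psi+\psi_l)/2\le3\pi/4$, so \eqref{eq:chebbasis} and \eqref{eq:chebdist} give $|\ell_l|\le Cu/l^2$. These terms have a bounded sum.
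\end{proof}

\begin{lemma}[Amplification by one node]\label{lem:amplify}
There is an absolute constant $c_*\in(0,1)$ with the following property. If $S\ge2$ is an integer and $v\ge10(2S+1)$, then
\begin{align*}
   a_{p+S}(p,j)&\ge c_*(1-\alpha)2^S&&\text{for }p+2S\le j\le n,\\
   a_{p+1-S}(i,p+1)&\ge c_*\alpha\,2^S&&\text{for }0\le i\le p+1-2S.
\end{align*}
\end{lemma}

\begin{proof}
Let $l=p+S$. Formula \eqref{eq:a} can be written as
\[
   a_l(p,j)=\frac{t_j-t_p}{t_j-t}\cdot\frac{t_l-t}{t_l-t_p}\prod_{p<\nu\le j,\ \nu\ne l}\frac{t_\nu-t}{|t_\nu-t_l|}.
\]
The first factor and the factors with $\nu>p+2S$ exceed one, so we discard them. By concavity of the sine on $[0,\pi]$, the derivative of $x\mapsto-\cos(x\pi/n)$ lies between $0.9$ and $1.1$ times its value at $u$ whenever $|x-u|\le2S+1$. Each of the $2S$ remaining ratios is thus at least $9/11$ times its value for equispaced nodes. Consequently,
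\[
   a_l(p,j)\ge\Bigl(\frac9{11}\Bigr)^{2S}\frac{\prod_{b=1}^{2S}(b-\alpha)}{S!\,S!}
   \ge(1-\alpha)\Bigl(\frac9{11}\Bigr)^{2S}\frac1{2S}\binom{2S}{S}.
\]
Since $\binom{2S}S\ge4^S/(2S+1)$ and $4(9/11)^2>2$, the first estimate follows. The second follows by reflection.
\end{proof}

\begin{thm}[Sharp bound at Chebyshev nodes]\label{thm:cheb}
There are absolute constants $c,C>0$ such that the following holds for the Chebyshev--Lobatto nodes. Let $n\ge1$, $0<\eps\le1$, and $N=\min\{n,\log(1/\eps)\}$.
\begin{enumerate}[(i)]
\item If $d(\cY_l,\cY_{l+1})\le\eps$ for all $l$, then for every $p$ and every $t\in[t_p,t_{p+1}]$,
\[
   d\bigl(\GIDER_n(t),\cY_p\bigr)\le C\eps\log(2+N).
\]
\item There is a curve $\gamma$, with range of diameter at most $\eps$ and Lipschitz constant at most $Cn\eps$, and a point $t\in(t_p,t_{p+1})$ such that $\gamma(t)=\gamma(t_p)$ and
\[
   d\bigl(\GIDER_n\gamma(t),\gamma(t)\bigr)\ge c\,\eps\log(2+N).
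\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $S=\lceil\log_2(\pi/(c_*\eps))\rceil$ and $K=2S$. Then $S\ge2$, $S\ge\log(1/\eps)$, $K\le C(1+\log(1/\eps))$, and $\eps c_*2^S\ge\pi$.

\emph{Upper bound.} If $v<10(K+1)$, Corollary~\ref{cor:lebesgue} and Lemma~\ref{lem:chebbasis} give the result, since also $v\le n$. Otherwise we apply Theorem~\ref{thm:comparison} with $k_0=1$, $q=\cY_p$, and $\eta=\eps$. Take $c_l=\eps$ for $p-K<l\le p+K$ and $c_l=0$ for the other indices. Then increase two of the weights to
\[
   c_{p+S}=\frac\eps{1-\alpha},\qquad c_{p+1-S}=\frac\eps\alpha .
\]
Condition (a) is immediate. For $j\le p+K$, condition (b) follows from \eqref{eq:sources}. For $j>p+K$, Lemma~\ref{lem:amplify} gives
\[
   c_{p+S}\,a_{p+S}(p,j)\ge\pi>\delta_{pj}.
\]
The left side is symmetric. By Lemma~\ref{lem:chebbasis} and $\sin(\pi\alpha)\le\pi\min\{\alpha,1-\alpha\}$, we have $\sum_lc_l|\ell_l|\le C\eps\log(2+K)$. Since $K\le n$ in this case, (i) follows.

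\emph{Lower bound.} Let $p=\lfloor n/2\rfloor$, and let $N_0$ be a large absolute constant. If $N<N_0$, take $\gamma=\cC\circ\varphi$, where $\varphi$ is a hat function of height $\eps$ supported in $[t_p,t_{p+1}]$. The data are constant, so the error at the peak is $\eps$.

Let $N\ge N_0$. Take $\alpha=1/2$ and $\sigma=\lfloor\sqrt N\rfloor<S$. Let $\gamma=\cC\circ\varphi$, where $\varphi$ is piecewise linear with nodal values
\[
   \varphi_l=(-1)^{l-p-1}\eps/2\quad\text{for }p+2\le l\le p+\sigma,\qquad\varphi_l=0\quad\text{otherwise}.
\]
For $p+2\le l\le p+\sigma$ we have $\psi,\psi_l\in[\pi/2,2\pi/3]$. For such $l$, the identity in \eqref{eq:chebdist} gives
\begin{equation}\label{eq:central}
   |t_l-t_\nu|\ge|l-\nu|/n\quad\text{for all }\nu,\qquad|t-t_l|\le\pi|u-l|/n\le\pi\sigma/n.
\end{equation}
Thus $\gamma$ has the required range and Lipschitz constant, and $\gamma(t)=\gamma(t_p)=\cC(0)$. Let $z_{ij}$ be the ordinary Neville tableau of the data $\varphi_l$. By \eqref{eq:chebbasis}, \eqref{eq:central}, and Lemma~\ref{lem:chebbasis},
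\begin{equation}\label{eq:zsize}
   c\,\eps\log N\le z_{0n}=\frac\eps2\sum_{l=p+2}^{p+\sigma}|\ell_l|\le C\eps\log N .
\end{equation}
We shall show that $\cI_{0n}=\cC(x)$ for a real number $x$ with $|x-z_{0n}|\le2\eps$. This proves (ii). Indeed, $\eps\log N\le e^{-N}\log N$ is small, so the error equals $|x|$, and $2\eps$ is absorbed by the lower bound in \eqref{eq:zsize}.

We first consider the low levels. By \eqref{eq:central}, each factor of $\ell_l^{ij}$ has modulus at most $1+\pi\sigma/|l-\nu|$ when $\varphi_l\ne0$. Put $k_*=20(K+2)$. For all windows of level at most $k_*$,
\[
   |z_{ij}|\le\eps\sigma(ek_*)^{2\pi\sigma}\le\tfrac12 .
\]
The last inequality holds for large $N_0$, because $\sigma\le\sqrt{\log(1/\eps)}$ and $k_*\le C\log(1/\eps)$. By Section~\ref{sec:circle}, $\cI_{ij}=\cC(z_{ij})$ on these windows. This settles the case $n\le k_*$. From now on $n>k_*$, so $v\ge10(K+1)$ and Lemma~\ref{lem:amplify} applies.

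We next lift the bracketing part of the tableau to $\bR$. Let $\xi_j\in[-\pi/2,\pi/2]$ be the signed length of the geodesic from $\cI_{p,j-1}$ to $\cI_{p+1,j}$ used by the recursion. Set $x_{ij}=0$ for $j\le p+1$. For $j=p+2,\dots,n$ in turn, define
\begin{equation}\label{eq:lift}
   x_{p+1,j}=x_{p,j-1}+\xi_j,\qquad
   x_{ij}=(1-\lambda_{ij})x_{i,j-1}+\lambda_{ij}x_{i+1,j}\quad(i=p,\dots,0).
\end{equation}
The differences $D_{ij}=x_{i+1,j}-x_{i,j-1}$ satisfy $D_{pj}=\xi_j$, $D_{i,p+1}=0$, and
\[
   D_{ij}=(1-\lambda_{i,j-1})D_{i,j-1}+\lambda_{i+1,j}D_{i+1,j}\qquad\text{for }i<p,\ j>p+1 .
\]
The two coefficients are positive. Their sum is less than one, because $\lambda_{i+1,j}<\lambda_{i,j-1}$. Hence $|D_{ij}|<\pi/2$ for $i<p$, so the shortest geodesic follows the lifted segment. By induction, $\cI_{ij}=\cC(x_{ij})$ wherever $x_{ij}$ is defined.

The tableau $z$ also satisfies \eqref{eq:lift}, with $\xi_j$ replaced by
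\[
   \zeta_j=\frac\eps2\sum_{l=p+2}^{p+\sigma}a_l(p,j).
\]
For $j\le p+K$ we have $\xi_j=\zeta_j\le1$. For $j\ge p+K$, Lemma~\ref{lem:amplify} gives $\eps a_{p+S}(p,j)\ge\pi/2\ge|\xi_j|$. For such $j$ and $p<l<p+S$, passing from $j$ to $j+1$ multiplies $a_l(p,j)/a_{p+S}(p,j)$ by $(t_{j+1}-t_{p+S})/(t_{j+1}-t_l)<1$. Thus the inequality $\zeta_j\le\eps a_{p+S}(p,j)$, which holds at $j=p+K$, holds for all larger $j$. Altogether,
\[
   |\xi_j-\zeta_j|\le2\eps\,a_{p+S}(p,j)\qquad\text{for all }j\ge p+2 .
\]
Apply Lemma~\ref{lem:RL} with the single nonzero weight $c_{p+S}=2\eps$. Induction in the order of \eqref{eq:lift} gives $|x_{ij}-z_{ij}|\le R_{ij}$. In particular, $|x_{0n}-z_{0n}|\le2\eps|\ell_{p+S}|\le2\eps$.
\end{proof}

\begin{cor}[Convergence for every continuous curve]\label{cor:cheb}
At the Chebyshev--Lobatto nodes, $\GIDER_n\gamma\to\gamma$ uniformly on $[-1,1]$ for every continuous $\gamma:[-1,1]\to\Gr(r,m)$. For $n\ge4$, the supremum of the uniform error over all $1$-Lipschitz curves lies between $c(\log\log n)/n$ and $C(\log\log n)/n$.
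\end{cor}

\begin{proof}
Every cell has length at most $\pi/n$. Apply Theorem~\ref{thm:cheb}(i) with $\eps$ equal to the modulus of continuity of $\gamma$ at $\pi/n$, and note that $\eps\log(2+\log(1/\eps))\to0$ as $\eps\to0$. For Lipschitz curves, use (i) with $\eps=\pi/n$ and (ii) with $\eps=1/(Cn)$.
\end{proof}

\section{Accuracy at Equispaced Nodes}\label{sec:equi}

In this section $h=2/n$, $t_l=-1+lh$, and $t=-1+uh$, where again $u=p+\alpha$. We fix
\begin{equation}\label{eq:beta}
   0\le\tau<1,\qquad0<\beta<1-\log_2(1+\tau).
\end{equation}
We first show that the final error is controlled by one level of the tableau near the target. We then estimate that level for analytic data, keeping track of how the constants depend on the level.

\begin{prop}[Localization]\label{prop:local}
Let $|t|\le\tau$, and let $M,k_0$ be integers with $1\le k_0\le\min\{M,n\}$. Suppose that $d(\cI_{ij},q)\le\eta$ for all windows $[i,j]\subset[p+1-M,p+M]$ of level $k_0-1$. Then
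\[
   d\bigl(\GIDER_n(t),q\bigr)\le C\bigl(\eta^\beta+k_0^2\eta+2^{-\beta M}\bigr),
\]
where $C$ depends only on $\tau$ and $\beta$.
\end{prop}

\begin{proof}
We begin with the gaps at the border. For $0\le i<j\le\min\{M,n-p\}$ and $k=j-i\ge k_0$, we claim that
\[
   \delta_{p+i,p+j}\le\eta\,2^k\binom{j-1}i .
\]
At level $k_0$ the gaps are at most $2\eta$. At higher levels, the two coefficients in \eqref{eq:gaps} are at most $(j-1)/(k-1)$ and $(i+1)/(k-1)$. The claim then follows from
\[
   \frac{j-1}{k-1}\binom{j-2}i=\frac{i+1}{k-1}\binom{j-1}{i+1}=\binom{j-1}i .
\]
Put $\eps=\eta+2^{-M}$. For $k>M$ we have $\eps2^k\ge2>\pi/2$. Hence, for every $k\ge k_0$,
\begin{equation}\label{eq:equisource}
   \delta_{p,p+k}\le\min\{2,\eps2^k\}\le2\eps^\beta2^{\beta k}.
\end{equation}

By \eqref{eq:beta}, we may choose $\mu$ with $2^\beta-1<\mu<(1-\tau)/(1+\tau)$. Let $A=C'(\eps^\beta+k_0^2\eta)$, with $C'$ large in terms of $\beta$ and $\mu$. For the indices that exist, set
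\[
   c_p=c_{p+1}=A\mu,\qquad c_{p+b}=c_{p+1-b}=\frac{A\mu^b}{\alpha(1-\alpha)}\quad(b\ge2).
\]
We check the two hypotheses of Theorem~\ref{thm:comparison}.

For $k\ge2$, formula \eqref{eq:a} gives
\[
   a_{p+b}(p,p+k)=\binom kb\prod_{\nu=1}^{k-1}\Bigl(1-\frac\alpha\nu\Bigr)\ge\frac{1-\alpha}k\binom kb .
\]
Since $1+\mu>2^\beta$, it follows that
\[
   \sum_{l>p}c_la_l(p,p+k)\ge\frac Ak\bigl((1+\mu)^k-1-k\mu\bigr)\ge cA\,2^{\beta k}.
\]
Together with \eqref{eq:equisource} and reflection, this gives (b).

For (a), we need $\sum_lc_la_l(i,j)\ge2\eta$ at level $k_0$. If $k_0=1$, the sum is $2A\mu$. If $k_0\ge2$, let $n_-=p+1-i$ and $n_+=j-p$. By reflection we may assume $n_+\ge2$, so that $n_-+1\le k_0$. Then
\[
   a_{p+2}(i,j)=\frac{k_0\prod_{i<\nu<j}|u-\nu|}{(n_-+1)!\,(n_+-2)!}
   \ge k_0\,\alpha(1-\alpha)\frac{(\max\{n_--2,0\})!}{(n_-+1)!}\ge\frac{\alpha(1-\alpha)}{k_0^2}.
\]
The sum is therefore at least $A\mu^2/k_0^2\ge2\eta$.

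It remains to bound $\sum_lc_l|\ell_l|$. The gamma function is log-convex and exceeds $0.88$ on $[1,2]$. Hence
\[
   \frac{\prod_{\nu=0}^n|u-\nu|}{\alpha(1-\alpha)}
   =\frac{\Gamma(p+1+\alpha)\,\Gamma(n-p+1-\alpha)}{\Gamma(1+\alpha)\,\Gamma(2-\alpha)}
   \le\frac{2\,n!}{\min\bigl\{\binom np,\binom n{p+1}\bigr\}}.
\]
Let $\varrho$ be the larger of $(n-p)/(p+1)$ and its reciprocal. Log-concavity of the binomial coefficients gives $\binom nl\le\varrho^b\min\{\binom np,\binom n{p+1}\}$ for $l=p+b$ and $l=p+1-b$. For these $l$,
\[
   |\ell_l|=\frac{\prod_{\nu\ne l}|u-\nu|}{l!\,(n-l)!}\le\frac{2\alpha(1-\alpha)\varrho^b}{|u-l|},
   \qquad\text{so}\qquad
   \sum_lc_l|\ell_l|\le4A\sum_{b=1}^n(\mu\varrho)^b .
\]
Since $|t|\le\tau$, we have $\varrho\le(1+\tau+2/n)/(1-\tau)$. Thus $\mu\varrho$ is bounded by a constant less than one for large $n$, and the last sum is bounded uniformly in $n$. Theorem~\ref{thm:comparison} completes the proof.
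\end{proof}

For the next lemma, fix $q$ and an orthogonal matrix $Q$ whose first $r$ columns span $q$. We use the chart $X\mapsto\spanop\bigl(Q\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]\bigr)$, $X\in\bR^{(m-r)\times r}$, and write $|X|$ for the largest modulus of an entry. In this chart the exponential and logarithm maps are real analytic near zero and do not depend on $Q$. We have $\Exp_XV=X+V+\mathcal{O}(|V|^2)$ and $\Log_XX'=H(X,X')(X'-X)$, where $H$ is an analytic family of linear maps with $H(0,0)=\mathrm{id}$. Define $\mathcal N$ by
\begin{equation}\label{eq:chart}
   \Exp_X\bigl(H(X,X')W\bigr)=X+W+\mathcal N(X,X',W).
\end{equation}
Then $\mathcal N$ is a convergent power series without terms of degree less than two, and it vanishes for $W=0$ and for $W=X'-X$. With $W=\lambda(X'-X)$, formula \eqref{eq:chart} gives the coordinate of the $\GLERP$ step whenever $X$, $X'$, and $W$ are small, however large $\lambda$ is.

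\begin{lemma}[Local error with explicit dependence on the level]\label{lem:analytic}
Let $f$ be a holomorphic matrix function on $|z|<\rho$, real on the real axis, with $f(0)=0$ and $|f|\le B$. There is a constant $\kappa>0$, depending only on $\rho,B,r,m$, with the following property. Let $M\ge1$ be an integer with $M^{4/3}h\le\kappa$, and let $\cY_l$ have coordinate $f(t_l-t)$ for $p-M<l\le p+M$. Then for each window $[i,j]\subset[p+1-M,p+M]$ of level $k\le M$, the coordinate $X_{ij}$ of $\cI_{ij}$ satisfies
\[
   |X_{ij}|\le\bigl(M^{4/3}h/\kappa\bigr)^{k+1}.
\]
\end{lemma}

\begin{proof}
We treat $z=t_i-t$ and $h$ as independent variables. Let $(TF)(z,h)=F(z+h,h)$. Since $\lambda_{ij}=-z/(kh)$, the recursion leads to the power series $F_0=f(z)$ and
\[
   W_k=-\frac zk\cdot\frac{TF_{k-1}-F_{k-1}}h,\qquad
   F_k=F_{k-1}+W_k+\mathcal N(F_{k-1},TF_{k-1},W_k).
\]
By induction, $F_k$ vanishes on the lines $z=-bh$, $b=0,\dots,k$. Indeed, $F_k=F_{k-1}$ on the first line, $F_k=TF_{k-1}$ on the last, and $F_{k-1}=TF_{k-1}=W_k=0$ on the others. A homogeneous polynomial of degree at most $k$ that vanishes on $k+1$ lines is zero. Thus $F_k$ contains only monomials of degree at least $k+1$.

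We estimate these series on shrinking polydiscs. For a radius $\rho_0$ to be chosen, set
\[
   \rho_k=\rho_{k-1}e^{-1/(3k)},\qquad\rho_k'=\frac{\rho_k}{100\max\{k,1\}},\qquad
   \Bigl\|\sum F_{ab}z^ah^b\Bigr\|_k=\sum|F_{ab}|\,\rho_k^a(\rho_k')^b .
\]
This norm is submultiplicative. For matrices we take the maximum over the entries.

Consider a monomial $z^ah^b$ of $F_{k-1}$, so that $a+b\ge k$, and put $x=a/k$. Passing from $\norm{\cdot}_{k-1}$ to $\norm{\cdot}_k$ multiplies its norm by at most $e^{-\max\{1,x\}/3}$. The shift $T$ multiplies its $k$-norm by at most $e^{x/100}$. Hence $\norm{TF_{k-1}}_k\le\norm{F_{k-1}}_{k-1}$. The contribution of the monomial to $F_{k-1}+W_k$ is
\[
   (1-x)z^ah^b-\frac1k\sum_{\nu\ge2}\binom a\nu z^{a-\nu+1}h^{b+\nu-1}.
\]
Its $k$-norm, divided by $\norm{z^ah^b}_{k-1}$, is at most
\[
   \Bigl(|1-x|+\frac{x^2e^{x/100}}{200}\Bigr)e^{-\max\{1,x\}/3}\le3e^{-4/3}+0.03<0.9 .
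\]
It follows that $\norm{W_k}_k\le2\norm{F_{k-1}}_{k-1}$. As long as $\norm{F_{k-1}}_{k-1}$ is small, we obtain
\[
   \norm{F_k}_k\le0.9\norm{F_{k-1}}_{k-1}+C\norm{F_{k-1}}_{k-1}^2\le\norm{F_{k-1}}_{k-1},
\]
where $C$ depends only on $r$ and $m$. Since $f(0)=0$, Cauchy's estimates allow us to choose $\rho_0<\rho$ so that $\norm{F_0}_0\le1$ is small enough for this bound and for \eqref{eq:chart}. Then $\norm{F_k}_k\le\norm{F_0}_0$ for all $k$.

For $k\le M$ we have $\rho_k\ge\rho_0(eM)^{-1/3}$. Let $\kappa=\rho_0e^{-1/3}/100$ and $\vartheta=M^{4/3}h/\kappa\le1$. For the windows in question, $h\le\vartheta\rho_k'$ and $|t_i-t|\le Mh\le\vartheta\rho_k$. All the series thus converge at $(t_i-t,h)$, and their values are small enough for \eqref{eq:chart}. By induction on the level, $X_{ij}=F_k(t_i-t,h)$. Since $F_k$ starts in degree $k+1$, we conclude that $|X_{ij}|\le\vartheta^{k+1}$.
\end{proof}

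\begin{thm}[Interior convergence at equispaced nodes]\label{thm:equi}
Let the nodes be equispaced in $[-1,1]$, and let $\tau,\beta$ satisfy \eqref{eq:beta}. Let $\gamma:[-1,1]\to\Gr(r,m)$ be any map, and let $J\subset[-\tau,\tau]$ be compact.
\begin{enumerate}[(i)]
\item If $\gamma$ is continuous at a point $t\in(-1,1)$, then $\GIDER_n\gamma(t)\to\gamma(t)$.
\item If arbitrary data satisfy $d(\cY_l,\cY_{l+1})\le\eps$ for all $l$, then
\[
   d\bigl(\GIDER_n(t),\cY_p\bigr)\le C\eps^\beta\qquad\text{for }t\in[t_p,t_{p+1}]\cap[-\tau,\tau],
\]
where $C$ depends only on $\tau$ and $\beta$. In particular, $\GIDER_n\gamma\to\gamma$ uniformly on $[-\tau,\tau]$ for every continuous $\gamma$.
\item If $\gamma$ is $C^s$ near $J$ for an integer $s\ge1$, then $\sup_{t\in J}d(\GIDER_n\gamma(t),\gamma(t))\le Cn^{-s\beta}$.
\item If $\gamma$ is real analytic near $J$, then $\sup_{t\in J}d(\GIDER_n\gamma(t),\gamma(t))\le C\exp(-cn^{3/4})$.
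\end{enumerate}
In (iii) and (iv), the constants depend on $\gamma$ and the fixed parameters, but not on $n$.
\end{thm}

\begin{proof}
Fix an exponent $\beta'>\beta$ that also satisfies \eqref{eq:beta}.

(i) Apply Proposition~\ref{prop:local} with $\tau=|t|$, any admissible exponent, $k_0=1$, and $q=\gamma(t)$. For fixed $M$ we may take $\eta\to0$ as $n\to\infty$. Then let $M\to\infty$.

(ii) We may assume $0<\eps\le1/2$. Apply the proposition with the exponent $\beta'$ and with $k_0=1$, $q=\cY_p$, $M=\lceil\log_2(1/\eps)\rceil$, and $\eta=M\eps$. The logarithmic factors are absorbed because $\beta<\beta'$.

In the remaining parts we may assume that $n$ is large. Let $q=\gamma(t)$, and let $g(z)$ be the coordinate of $\gamma(t+z)$. In terms of the blocks of $Q^TP(\gamma(t+z))Q$, we have $g=P_{21}P_{11}^{-1}$. Thus $g$ satisfies $C^s$ bounds, or extends boundedly to a fixed complex disc, uniformly for $t\in J$.

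(iii) Let $M=\lceil s\log_2n\rceil$, and let $f$ be the Taylor polynomial of $g$ of degree $s-1$. We compare the tableaux of $f$ and $g$ on the windows inside $[p+1-M,p+M]$. By Lemma~\ref{lem:analytic}, the entries of level $k\le s-1$ for $f$ are $\mathcal{O}((M^{4/3}h)^{k+1})$. The two sets of data differ by $\mathcal{O}((Mh)^s)$.

On these windows $|\lambda_{ij}|\le M$. Each step \eqref{eq:chart} therefore has Lipschitz constant $\mathcal{O}(M)$ in $(X,X')$, as long as $X$, $X'$, and $W$ are small. By induction, the entries of level $k\le s-1$ differ by $\mathcal{O}(M^k(Mh)^s)$. Smallness is preserved, since every fixed power of $M$ is $o(1/h)$. Proposition~\ref{prop:local}, with the exponent $\beta'$, $k_0=s$, and $\eta=CM^{2s}h^s$, now gives (iii).

(iv) Apply Lemma~\ref{lem:analytic} with $f=g$ and $M=\lfloor(\kappa/(2h))^{3/4}\rfloor$. The hypothesis of Proposition~\ref{prop:local} holds with $k_0=M$ and $\eta=C2^{-M}$. The error is at most $C2^{-\beta M}$, and $M\ge cn^{3/4}$.
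\end{proof}

\begin{remark}[The end cells]\label{rem:end}
The bound in (ii) cannot hold uniformly up to the endpoints. Take $t=-1+h/2$, $\cY_1=\cC(\eps)$, and $\cY_l=\cC(0)$ for $l\ne1$. Put $b_j=\prod_{\nu=1}^{j-1}(1-\frac1{2\nu})$, which has order $j^{-1/2}$. Then $a_1(0,j)=jb_j$, $a_1(1,j)=2(j-1)b_j$, and $\ell_1=nb_{n+1}$. For $\eps=cn^{-1/2}$ with $c$ small, all gaps of the ordinary tableau are below $\pi/2$. Hence $\GIDER_n(t)=\cC(\eps\ell_1)$ stays a fixed distance away from the data as $n\to\infty$. The impossibility theorem of Platte, Trefethen, and Kuijlaars \cite{PTK} for fast and stable approximation from equispaced samples also concerns the whole interval, and does not conflict with (iv).
\end{remark}

\begin{remark}[Other compact manifolds]
The geometry enters Theorem~\ref{thm:comparison}, Theorem~\ref{thm:cheb}(i), and Theorem~\ref{thm:equi}(i)--(ii) only through \eqref{eq:G1}--\eqref{eq:G3}. On a compact connected Riemannian manifold without boundary, let $d$ be the Riemannian distance, let $G$ be any shortest geodesic extended to all real parameters, and let $P$ be a smooth embedding in a Euclidean space. Then \eqref{eq:G2} holds, the diameter is finite, $P$ is bi-Lipschitz, and \eqref{eq:G3} holds up to a constant. The same proofs give these results with constants depending on the manifold. This covers spheres, rotation groups, and connected Stiefel manifolds.
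\end{remark}

\section{Comparison with Tangent-Space and Projection Methods}\label{sec:others}

The method $\mathrm{TSI}_n$ returns $\Exp_{\cY_*}\bigl(\sum_l\ell_l\Log_{\cY_*}\cY_l\bigr)$, where the reference $\cY_*$ is any one of the data points and may depend on $t$. The method $\mathrm{PROJ}_n$ returns the span of the $r$ leading eigenvectors of $\sum_l\ell_lP(\cY_l)$. Both take values in the same compact manifold as $\GIDER_n$. However, they return to it only after the linear interpolation is complete, and they inherit the classical divergence.

\begin{prop}[Divergence of the other two methods]\label{prop:others}
\leavevmode
\begin{enumerate}[(i)]
\item For every array of nodes in $[-1,1]$, there is a continuous curve for which the uniform error of $\mathrm{TSI}_n$ equals $\pi/2$ for infinitely many $n$.
\item At equispaced nodes, the uniform error of $\mathrm{TSI}_n$ on $[0.8,0.9]$ for the curve $\cC\bigl(1/(2+50t^2)\bigr)$ equals $\pi/2$ for all large $n$.
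\item At equispaced nodes, the uniform error of $\mathrm{PROJ}_n$ on $[0.8,0.9]$ for the curve $\cC(\arctan5t)$ is at least $\pi/4-o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Pi_n$ denote polynomial interpolation. If $|\varphi|\le1/2$, then $\mathrm{TSI}_n$ applied to $\cC\circ\varphi$ returns $\cC\circ\Pi_n\varphi$, for every choice of reference. The function $\Pi_n\varphi-\varphi$ is continuous and vanishes at the nodes. If its modulus exceeds $\pi/2$ somewhere on an interval containing a node, then it takes one of the values $\pm\pi/2$ there. Faber's theorem provides a continuous $\varphi$ with $\Pi_n\varphi$ unbounded, and (i) follows after scaling.

For equispaced nodes, let $w_n(t)=\prod_l(t-t_l)$ and $g(t)=1/(1-5\mathrm{i}t)$. Then
\[
   g-\Pi_ng=g\,\Omega_n,\qquad\Omega_n(t)=w_n(t)/w_n(-\mathrm{i}/5).
\]
Runge's analysis \cite{Runge,Epperson} shows that $|\Omega_n|\to\infty$ uniformly over the cell midpoints in $[0.8,0.9]$. The number $w_n(-\mathrm{i}/5)$ is real or purely imaginary, and the real and imaginary parts of $g$ are bounded away from zero on this interval. Since $1/(2+50t^2)=\frac12\operatorname{Re}g$, part (ii) follows.

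For (iii), let $\varphi=\arctan5t$, so that $e^{2\mathrm{i}\varphi}=2g-1$. The projector $P(\cC(\varphi))$ is an affine function of $(\cos2\varphi,\sin2\varphi)$. Hence $\mathrm{PROJ}_n$ returns $\cC(\frac12\arg F)$ whenever $F=\Pi_n(e^{2\mathrm{i}\varphi})\ne0$. Its error is half the modulus of the principal argument of
\[
   Fe^{-2\mathrm{i}\varphi}=1-\frac{2\,\Omega_n(t)}{1+5\mathrm{i}t}.
\]
At the midpoints of two adjacent cells, the last term is large and has asymptotically opposite directions. At one of the two points, the argument therefore has modulus at least $\pi/2-o(1)$.
\end{proof}

For both analytic curves in Proposition~\ref{prop:others}, the error of $\GIDER_n$ on $[0.8,0.9]$ is $\mathcal{O}(\exp(-cn^{3/4}))$. The first curve shows where the advantage comes from. By Section~\ref{sec:circle}, $\GIDER_n$ and $\mathrm{TSI}_n$ coincide on this curve as long as all gaps of the ordinary tableau stay below $\pi/2$. They separate only when a shortest geodesic replaces a longer linear segment. The situation that the local theory excludes is thus the one that produces convergence.

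\section{Conclusion}\label{sec:conclusion}

As the degree grows, geodesic Neville interpolation on $\Gr(r,m)$ converges in situations where polynomial interpolation does not. At Chebyshev--Lobatto nodes it converges uniformly for every continuous curve, and the logarithmic Lebesgue factor is capped by a double logarithm of the data increments, which is sharp. At equispaced nodes it converges at every interior point of continuity, and the rate bounds depend only on the smoothness near the target. A kink or a jump elsewhere does not affect them, even without stencil selection.

Several questions remain. We have not shown that the exponents $1-\log_2(1+\tau)$ and $3/4$ are optimal. We do not know whether equispaced interpolation of a fixed analytic curve converges uniformly up to the endpoints, or whether some array of nodes avoids the double logarithm. The effect of rounding errors inside the recursion also remains to be studied.

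\end{document}
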